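\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A short proof of the error estimate for symplectic splitting methods
applied to the Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After discretization in space, the time dependent Schr\"odinger equation takes
the form $i\,du/dt=Hu$. When $H$ is real and symmetric, it can be integrated by
symplectic splitting methods, which update the real and imaginary parts of $u$
in turn. For time steps below the stability limit, Blanes, Casas and Murua
bounded the error of these methods by a phase term, linear in time, plus a term
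independent of time, both weighted by the regularity of the initial state.

We give a short, self-contained proof of their estimate, with the same
constants. The propagation matrix of the method is neither parametrized nor
conjugated to a rotation. It is enough that it has the same characteristic
polynomial as a rotation: one polynomial division then compares all the powers
of the two matrices.
\end{abstract}

\section{Introduction}

Simulations of quantum dynamics usually begin by representing the wave function
on a grid. For a Hamiltonian that does not depend on time, the standard
discretizations lead to
\begin{equation}\label{ode}
  i\,\frac{du}{dt}=Hu,\qquad u(0)=u_0\in\mathbb{C}^N,
\end{equation}
with $H$ real and symmetric. Since $N$ is large, one wishes to approximate
$u(t)=\e^{-itH}u_0$ using only products of $H$ with vectors. Symplectic splitting
methods are of this type \cite{gray96,mclachlan97,bcm08}. They are conditionally
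stable: the time step $\tau$ is chosen so that $\theta=\tau\rho(H)$ lies below a
threshold $y_*$ of the method, where $\rho(H)$ is the spectral radius.

As the grid is refined, $\rho(H)$ grows and so does the number of steps. Blanes,
Casas and Murua \cite[Theorem 5]{bcm11} obtained an error bound suited to this
situation. For a method of order $r$, with $\theta<y_*$ and $0\le k\le r$, the
approximation $u_n$ at time $t=n\tau$ satisfies
\begin{equation}\label{bcm}
  \|u_n-u(t)\|\le
  \frac{t\,\mu_k(\theta)\,\|u_0\|_{k+1}+\nu_k(\theta)\,\|u_0\|_k}{\rho(H)^k}.
\end{equation}
Here $\|u\|_k=\|\,|H|^ku\|$, and the coefficients $\mu_k$, $\nu_k$, recalled
below, depend neither on $H$ nor on $u_0$.

Their proof concerns the $2\times2$ matrix $K$ that propagates a single harmonic
oscillator. It starts from a characterization of stability proved in
\cite{bcm08}, derives a three-parameter normal form for $K$, and conjugates this
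form to a rotation in order to compute $K^n$. An unweighted estimate is then
obtained from an integral representation of a matrix exponential, and the
argument is repeated with negative powers of $\tau H$ to reach (\ref{bcm}). We
know of no other proof. The sequel \cite{bcm15} works with $2\times2$ blocks, as
we do, but refers to \cite{bcm11} for the error after $n$ steps. The recent bounds
in \cite{casas26} concern products of unitary factors, which the present schemes
are not.

Closed formulas for $K^n$ are much older. Courant and Snyder \cite{courant58} use
the same normal form together with de Moivre's formula; see \cite{bcs14} for the
case of reversible integrators. Chin and Scuro \cite{chin05} diagonalize $K$.
Closest to our argument is the formula of Abel\`es \cite{abeles50}, a classical
consequence of the Cayley--Hamilton theorem, which expresses $K^n$ as a linear
combination of $K$ and $I$.

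The observation behind this paper is that the coefficients of that combination
are the same for $K$ and for a rotation $R$ with the same trace. Hence
\emph{$K^n-R^n$ is a scalar multiple of $K-R$}. This one fact replaces the
stability characterization, the normal form and the conjugation, and
(\ref{bcm}) then follows from an inequality for a single frequency. The estimate,
its constants and the separation of the error into two terms are due to
\cite{bcm11}, and the algebra is classical. Our contribution is the shorter
route.

Section~\ref{sec.2} describes the methods and section~\ref{sec.3} contains the
whole proof. Section~\ref{sec.4}, which is not needed for (\ref{bcm}), gives
conditions under which the coefficients are finite. We conclude in
section~\ref{sec.5}.

\section{Time discretization}\label{sec.2}

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.
With $u=q+ip$, equation (\ref{ode}) reads $\dot q=Hp$, $\dot p=-Hq$. A step of
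length $\tau$ of the splitting method with real coefficients
$a_1,b_1,\dots,a_m,b_m$ consists of the successive updates
\begin{equation}\label{scheme}
  q\leftarrow q+a_l\,\tau Hp,\qquad p\leftarrow p-b_l\,\tau Hq,
  \qquad l=1,\dots,m.
\end{equation}

Take a real orthonormal basis of eigenvectors of $H$, with eigenvalues
$\omega_1,\dots,\omega_N$, and let $x_j\in\mathbb{R}^2$ collect the $j$th
coordinates of $\operatorname{Re}u_0$ and $\operatorname{Im}u_0$. One step of the
method multiplies $x_j$ by $K(\tau\omega_j)$, where
\[
  K(y)=
  \begin{pmatrix}1&0\\-b_my&1\end{pmatrix}
  \begin{pmatrix}1&a_my\\0&1\end{pmatrix}\cdots
  \begin{pmatrix}1&0\\-b_1y&1\end{pmatrix}
  \begin{pmatrix}1&a_1y\\0&1\end{pmatrix}
\]
is the propagation matrix. The exact flow multiplies it by $O(\tau\omega_j)$,
where
\[
  O(y)=\begin{pmatrix}\cos y&\sin y\\-\sin y&\cos y\end{pmatrix}.
\]
The result $u_n$ of $n$ steps therefore satisfies
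\begin{equation}\label{modes}
  \|u_n-u(n\tau)\|^2\le\sum_{j=1}^N d_n(\tau\omega_j)^2\,\|x_j\|^2,
  \qquad d_n(y)=\|K(y)^n-O(ny)\|.
\end{equation}

Notice that $\det K(y)=1$ and $d_n(0)=0$. The function $d_n$ is even, because
conjugation by the orthogonal matrix $\mathrm{diag}(1,-1)$ changes $y$ into $-y$
in both $K(y)$ and $O(y)$. Also, since $O(y)$ represents multiplication by
$\e^{-iy}$,
\begin{equation}\label{chord}
  \|O(y)-O(y')\|=|\e^{-iy}-\e^{-iy'}|\le|y-y'|.
\end{equation}

A matrix is called \emph{stable} if its positive powers are bounded. The
\emph{stability threshold} $y_*$ is the largest value such that $K(y)$ is stable
whenever $|y|<y_*$. The method has \emph{order} $r\ge0$ if
$K(y)-O(y)=\mathcal{O}(y^{r+1})$ as $y\to0$.

\section{Analysis of the splitting methods}\label{sec.3}

\subsection{Comparison with a rotation}

\begin{proposition}\label{p:1}
Let $K$ be a stable real $2\times2$ matrix with $\det K=1$. There exist
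$\phi\in\mathbb{R}$ and a real matrix $E$ such that
\begin{equation}\label{pair}
  \tr K=2\cos\phi,\qquad K-O(\phi)=\sin(\phi)\,E.
\end{equation}
For every such pair and every $n\ge1$,
\begin{equation}\label{power}
  K^n-O(n\phi)=\sin(n\phi)\,E.
\end{equation}
\end{proposition}

\begin{proof}
The eigenvalues of a stable matrix have modulus at most one, so $|\tr K|\le2$.
Take any real $\phi$ with $\tr K=2\cos\phi$. Then $K$ and $O(\phi)$ have the same
characteristic polynomial $\chi(z)=z^2-2z\cos\phi+1$. Divide $z^n$ by it:
\begin{equation}\label{div}
  z^n=g_n(z)\,\chi(z)+\alpha_nz+\beta_n,\qquad \alpha_n,\beta_n\in\mathbb{R}.
\end{equation}
Now $\chi$ vanishes at $K$ and $O(\phi)$, by the Cayley--Hamilton theorem, and
at $\e^{i\phi}$. Subtracting the values of (\ref{div}) at the two matrices, and
taking its imaginary part at $\e^{i\phi}$, we get
\begin{equation}\label{key}
  K^n-O(n\phi)=\alpha_n\,\big(K-O(\phi)\big),\qquad
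  \sin(n\phi)=\alpha_n\sin\phi.
\end{equation}
Thus (\ref{pair}) implies (\ref{power}).

The existence of $E$ is clear if $\sin\phi\ne0$. Otherwise $\chi$ has a double
root at $1$ or $-1$, and differentiating (\ref{div}) there gives $|\alpha_n|=n$.
Since $K^n-O(n\phi)$ is bounded, (\ref{key}) forces $K=O(\phi)$, and we may take
$E=0$.
\end{proof}

\subsection{Error estimates}

For each $y\in(0,y_*)$, fix any pair $\phi(y)$, $E(y)$ satisfying (\ref{pair})
with $K=K(y)$. No continuity is required, and any branch of the arc cosine is
allowed. For real $k\ge0$ and $0<\theta<y_*$, put as in \cite{bcm11}
\begin{equation}\label{munu}
  \mu_k(\theta)=\sup_{0<y\le\theta}\Big|\frac{\phi(y)}{y}-1\Big|
     \Big(\frac{\theta}{y}\Big)^k,\qquad
  \nu_k(\theta)=\sup_{0<y\le\theta}\|E(y)\|\Big(\frac{\theta}{y}\Big)^k.
\end{equation}
A bound containing an infinite coefficient is read as $+\infty$. In the
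coordinates of section~\ref{sec.2}, and with $0^0=1$,
\[
  \|u_0\|_k^2=\sum_{j=1}^N|\omega_j|^{2k}\,\|x_j\|^2 .
\]
In particular, $\|u_0\|_k=\|H^ku_0\|$ if $k$ is an integer or $H$ is positive
semidefinite.

\begin{theorem}\label{th:main}
Let $H$ be real and symmetric, and let $u_n$ be the approximation to
$u(t)=\e^{-itH}u_0$ given by $n$ steps of (\ref{scheme}) of length $\tau=t/n>0$.
If $0<\theta<y_*$ and $\tau\rho(H)\le\theta$, then for every real $k\ge0$
\begin{equation}\label{main}
  \|u_n-u(t)\|\le\Big(\frac{\tau}{\theta}\Big)^k
  \Big(t\,\mu_k(\theta)\,\|u_0\|_{k+1}+\nu_k(\theta)\,\|u_0\|_k\Big).
\end{equation}
For $\tau=\theta/\rho(H)$ this is the estimate (\ref{bcm}).
\end{theorem}

\begin{proof}
We may assume that both coefficients are finite. For $0<y\le\theta$, relations
(\ref{power}), (\ref{chord}) and (\ref{munu}) give
\begin{equation}\label{scalar}
  d_n(y)\le n\,|\phi(y)-y|+\|E(y)\|
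  \le\Big(\frac{|y|}{\theta}\Big)^k\big(n|y|\,\mu_k(\theta)+\nu_k(\theta)\big).
\end{equation}
Since $d_n$ is even and $d_n(0)=0$, the last expression bounds $d_n(y)$ for all
$|y|\le\theta$. Taking $y=\tau\omega_j$,
\[
  d_n(\tau\omega_j)\le\Big(\frac{\tau}{\theta}\Big)^k
  \big(t\,\mu_k(\theta)\,|\omega_j|^{k+1}+\nu_k(\theta)\,|\omega_j|^k\big).
\]
Insert this in (\ref{modes}) and apply the triangle inequality in $\mathbb{R}^N$.
\end{proof}

We add three comments on the relation with \cite{bcm11}.
\begin{enumerate}
\item The constants are the same. In \cite{bcm11}, the quantities $\phi$ and $E$
are introduced by writing
\[
  K=\cos(\phi)\,I+\sin(\phi)\,M,\qquad
  M=\begin{pmatrix}\epsilon&\gamma\\-(1+\epsilon^2)/\gamma&-\epsilon\end{pmatrix},
  \qquad E=M-J,
\]
where $J=O(\pi/2)$. As $\tr M=0$ and $O(\phi)=\cos(\phi)I+\sin(\phi)J$, this pair
satisfies (\ref{pair}), so Theorem~\ref{th:main} applies to it. Conversely, the
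pairs constructed in Proposition~\ref{p:1} have this form. Indeed, $E+J$ is
either $J$ or $(K-\cos(\phi)I)/\sin\phi$, and so it has trace zero and
determinant one.

\item The unweighted estimate \cite[Theorem 4]{bcm11} needs no separate proof.
Under the hypotheses of Theorem~\ref{th:main}, the first inequality in
(\ref{scalar}) and (\ref{modes}) yield
\[
  \|u_n-u(t)\|\le\Big(n\sup_{0<y\le\theta}|\phi(y)-y|
  +\sup_{0<y\le\theta}\|E(y)\|\Big)\|u_0\|.
\]
Likewise, (\ref{main}) with $k=r$ is the bound for fixed $H$ and decreasing
$\tau$ stated there after Theorem~5.

\item The matrix $H$ is never inverted, and it may be singular or indefinite.
This covers the usual practice of shifting $H$ to the midpoint of its spectrum.
\end{enumerate}

\section{On the finiteness of the error coefficients}\label{sec.4}

The order of the method played no part above. The purpose of the restriction
$k\le r$ in \cite{bcm11} is to make the coefficients (\ref{munu}) finite, a point
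mentioned there without proof. For completeness we give a precise statement, in
terms of the stability polynomial $C(y)=\frac12\tr K(y)$.

\begin{proposition}\label{p:3}
Let the method have order $r$, and let $0\le k\le r$ and $0<\theta<y_*$. Choose
$\phi$ bounded on $(0,\theta]$, with $\phi(y)\in[0,\pi]$ for small $y$. Then
$\mu_k(\theta)<\infty$. If, in addition, $C''(y)\ne0$ at every $y\in[0,\theta]$
with $C(y)^2=1$, then $\nu_k(\theta)<\infty$.
\end{proposition}

\begin{proof}
We use the argument of Bauer and Fike \cite{bauer60}. Let $v\in\mathbb{C}^2$ be a
unit eigenvector of $K(y)$ for the eigenvalue $\e^{i\phi}$, where $\phi=\phi(y)$.
The matrix $O(y)$ is normal, with eigenvalues $\e^{\pm iy}$. For small $y>0$ both
$y$ and $\phi$ lie in $[0,\pi]$, so
\[
  \tfrac{2}{\pi}|\phi-y|\le\min_{\pm}|\e^{i\phi}-\e^{\pm iy}|
  \le\|\e^{i\phi}v-O(y)v\|\le\|K(y)-O(y)\|=\mathcal{O}(y^{r+1}).
\]
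Hence $\mu_k(\theta)<\infty$.

Under the additional hypothesis, the polynomial $1-C^2=\sin^2\phi$ has finitely
many zeros $y_0$ in $[0,\theta]$, each at most double. Near each of them,
$|\sin\phi(y)|\ge c\,|y-y_0|$ for some $c>0$. At $y_0=0$ this gives
\[
  \|E(y)\|\le\frac{\|K(y)-O(y)\|+|\phi-y|}{|\sin\phi|}=\mathcal{O}(y^r).
\]
At a zero $y_0>0$, the polynomial matrix $K(y)-C(y)I$ vanishes by (\ref{pair}).
Therefore $E(y)$, which equals $(K(y)-C(y)I)/\sin\phi-J$ away from the zeros, is
bounded on every interval $[\delta,\theta]$ with $\delta>0$. Hence
$\nu_k(\theta)<\infty$.
\end{proof}

The additional hypothesis cannot simply be dropped. The method of order zero with
$(a_1,b_1,a_2,b_2)=(1,-1,1,1)$ has
\[
  K(y)=\begin{pmatrix}1+y^2&2y+y^3\\-y^3&1-y^2-y^4\end{pmatrix},\qquad
  C(y)=1-\frac{y^4}{2},\qquad y_*=\sqrt2 .
\]
Here $|\sin\phi|\le y^2$, so the upper right entry of $E(y)$ has modulus at least
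$2/y-1$, and $\nu_0(\theta)=\infty$. In such degenerate cases (\ref{bcm}) carries
no information, whichever proof is used.

\section{Concluding remarks}\label{sec.5}

The identity (\ref{key}) accounts for both terms of the estimate. Within the
stability interval, the distance between $K^n$ and the rotation $O(n\phi)$ is
exactly $|\sin(n\phi)|\,\|E\|$, so it does not accumulate. Only the difference
between the angles $n\phi$ and $ny$ can grow with time.

The proof of Theorem~\ref{th:main} uses the factorization of $K(y)$ only through
$\det K(y)=1$, $K(0)=I$ and the symmetry under $y\mapsto-y$ noted in
section~\ref{sec.2}. It therefore applies, within the stability interval, to any
integrator that propagates each oscillator by a real matrix $K(\tau\omega_j)$
with these three properties.

\end{document}
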